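# Rate–Precision Limits of Single-Shot Multi-User Non-Linearly Separable Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-shot distributed computing model of Khalesi, Tanha, Malak and Elia, in which $K$ users request real polynomials of $L$ basis subfunctions with individual degrees below $P$. Each server sends to at most $\Delta$ users one linear combination of monomials in $\Gamma$ subfunctions, with each exponent confined to a freely positioned window of length $\Lambda$. Decoding is linear, and the design may depend on the demands. We fix $L$, $\Gamma$ and $\Delta,\Lambda\ge2$, put $B=\Lambda^\Gamma$, and let $K,P\to\infty$. Let $C(s)$ be the largest number of demanded coefficients that can be delivered per server, for worst-case coefficients in $[-1,1]$ and error $K^{-1/s+o(1)}$ per coefficient, where $s=0$ means zero error. We prove that
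$$C(s)\le\min\{\Delta+B-1+(\Delta-1)s,\ \Delta B\}.$$
Equality holds for every integer $s$, for every $s\ge B-1$, and, when $\Gamma\ge2$ and $\Delta\ge3$, for every real $s$ with $3\Lambda\le s+1\le B-5\Delta\Lambda$. For every real $s\le B-2$, the bound is tight to within one coefficient per server. Thus the zero-error capacity is $\Delta+B-1$, whereas a polynomially vanishing error allows the product $\Delta B$. The known tiling schemes deliver $\max(\Delta,B)$. We also prove that $C$ is discontinuous at $s=B-1$. The converses make no disjoint-support assumption.

## I. Introduction

A distributed computing system must serve many users with servers that each compute little and reach few users. Khalesi, Tanha, Malak and Elia [1] formulated this problem for polynomial demands and gave lossless schemes based on tiling a demand tensor. They left two questions open: a converse that identifies the fundamental limits, and the tradeoff that arises when approximate recovery is allowed.

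We address the two together. A server that handles $B$ monomials and reaches $\Delta$ users affects $\Delta B$ demanded coefficients, but it has only $\Delta+B-1$ free real parameters. The coordinator has one more resource, namely the choice of which users share a server. This choice carries about $(\Delta-1)\log_2K$ bits per server. If a coefficient is needed to $\frac1s\log_2K$ bits, it could therefore be worth $(\Delta-1)s$ further coefficients. We show that, over a wide range of $s$, all of this gain can be collected for every set of demands.

**Example 1.** Let each user request $a_1W+\dots+a_5W^5$, with $\Lambda=3$ and $\Delta=2$. Exact recovery needs at least $5K/4$ servers in the worst case (Theorem 2).

Now give each user one server with exponents $\{1,2,3\}$ and one with exponents $\{3,4,5\}$. It can share the first with a user whose ratio $a_1:a_2$ is close to its own. It can share the second with a different user whose ratio $a_4:a_5$ is close to its own. For typical demands, sorting finds such partners at distance about $1/K$. The coefficients of $W^3$ then impose one linear equation per user, with one unknown per server.

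This suggests that about $K$ servers give error about $1/K$. Theorem 3 proves that $(1+o(1))K$ servers give error $K^{-1+o(1)}$ for all demands with $|a_i|\le1$. Theorem 2 shows that the exponent is optimal.

### A. Related Works

Linearly separable computation was studied for one user in [2] and for many users in [3]. Tessellated distributed computing [4] treats real demands by splitting the demand matrix into fixed tiles. Its lossless converse assumes disjoint supports, and its lossy scheme truncates the singular value decomposition of each tile. The schemes of [1] extend this tiling to tensors.

The closest converse is due to Namboodiri, Peter, Malak and Elia [5]. They consider lossless linear demands, where a server may choose any $B$ subfunctions, and show under divisibility conditions that $\Delta+B-1$ coefficients per transmission is optimal. Our converse at $s=0$ is the same parameter count, and their finite-field converse also counts supports. Their scheme uses supports that need not fit in exponent windows, and they do not treat approximation.

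Pairing matching states and selecting among many users are familiar from ergodic and opportunistic interference alignment [6], [7]. Our proofs use Warren's bound [8], [9], soft and multivariate covering [10], [11], and Marton's sequential coupling [12]. The pool of reusable servers is inspired by walks on Kikuchi graphs [13], and the way its entries are grouped by the partition minimization in [14].

### B. Our Contributions

All results concern the single-shot model of Section II.

- **A converse for all schemes.** Theorem 2 is non-asymptotic. It allows overlapping, demand-dependent supports and unbounded coding coefficients, and it applies even to typical demands and mean-square error.
- **A scheme for all demands.** Theorem 3 turns any colored family of windows satisfying a Hall-type condition into a scheme for large $K$. It needs no randomness or genericity of the demands.
- **The tradeoff.** Theorem 1 determines the limiting capacity, as $K,P\to\infty$, in the cases listed in the abstract and in some others. It determines it to within one for all $s\le B-2$.

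**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Logarithms are natural unless marked otherwise. A vector in $\mathbb R^S$ is extended by zero outside $S$.

## II. System Model

We use the homogeneous model of [1], with fixed $1\le\Gamma\le L$ and $\Delta,\Lambda\ge2$. Throughout, $B=\Lambda^\Gamma$.

*a) Demand phase.* A tuple $p\in[P]^L$ is *admissible* if at most $\Gamma$ of its coordinates exceed $1$, and *fully active* if exactly $\Gamma$ do. Let $\mathcal U$ be the set of admissible tuples. User $k\in[K]$ requests
$$\sum_{p\in\mathcal U}F(k,p)\prod_{\ell\in[L]}W_\ell^{p_\ell-1},$$
where $W_\ell$ is the output of the $\ell$-th basis subfunction.

*b) Non-linear computing phase.* A *window* is obtained by choosing $\Gamma$ coordinates, restricting each to at most $\Lambda$ consecutive values, and fixing the others to $1$. Server $n$ forms a linear combination of monomials whose coefficient vector $e_n\in\mathbb R^{\mathcal U}$ is supported in a window.

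This is the range constraint $\max p_\ell-\min p_\ell+1\le\Lambda$ that defines the multiplication cost in [1]. The constructions there use a fixed grid of windows, whereas ours use arbitrary starting exponents.

*c) Communication phase.* Server $n$ sends its result to at most $\Delta$ users. User $k$ weights it by $d_n(k)$ and sums over the servers. Hence $d_n\in\mathbb R^K$ has at most $\Delta$ nonzero entries.

The coordinator knows the demands when it chooses the vectors $d_n,e_n$ and their supports.

## III. Problem Formulation in Tensor Form

The matrix $F$ is the mode-1 unfolding of the demand tensor. The product $\bar{\mathcal E}\times_1\mathbf D$ of [1] unfolds to
$$\widehat F=\sum_{n=1}^Nd_ne_n^{\intercal}.$$
The *error* of a scheme is $\max_{k,p}|F(k,p)-\widehat F(k,p)|$. Let $N^*(K,P,\epsilon)$ be the least $N$ for which every $F\in[-1,1]^{K\times\mathcal U}$ has a scheme with error at most $\epsilon$.

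Put $M=|\mathcal U|$, and let $M_0=\binom L\Gamma(P-1)^\Gamma$ be the number of fully active tuples. Since $M_0\le M\le\binom L\Gamma P^\Gamma$, we have $M/M_0\to1$ as $P\to\infty$. We multiply the system rate $K/N$ by $M$ to obtain the number of coefficients delivered per server.

**Definition 1.** For $s>0$, the capacity at precision parameter $s$ is
$$C(s)=\sup\ \liminf_{K,P\to\infty}\frac{KM}{N^*(K,P,\epsilon_K)},$$
where the supremum is over sequences $\epsilon_K=K^{-1/s+o(1)}$. For $s=0$ we take $\epsilon_K=0$.

No relation between the growth of $K$ and that of $P$ is imposed. The function $C$ is non-decreasing, and our upper bounds also hold with $\limsup$. For both schemes of [1], the ratio $KM/N$ tends to $\max(\Delta,B)$.

## IV. Main Results

Write
$$c_0=\Delta+B-1,\qquad c(s)=c_0+(\Delta-1)s,$$
so that $c(B-1)=\Delta B$.

**Theorem 1.** *In the model of Section II, the following hold for $s\ge0$.*

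*(a) $C(s)\le\min\{c(s),\Delta B\}$.*

*(b) Equality holds in (a) in each of these cases:*

- *(i) $s$ is an integer, or $s\ge B-1$;*
- *(ii) $(\Delta-1)s$ is an integer and $s\le B-\Delta$;*
- *(iii) $\Gamma\ge2$, $\Delta\ge3$ and $3\Lambda\le s+1\le B-5\Delta\Lambda$.*

*(c) $C(s)\ge c(s)-1$ whenever $s\le B-2$.*

*(d) $C(s)\le\Delta B-\frac{\Delta-1}2$ whenever $s<B-1$. In particular, $C$ is discontinuous at $B-1$.*

Section IV-A proves (a) and (d). Section IV-B reduces achievability to a covering problem. Section IV-C constructs the covers and proves (b) and (c).

### A. Converse

**Theorem 2.** *Let $K\ge\Delta$, $P>\Lambda$ and $c=KM_0/N\ge c_0$, and let $q$ be a positive integer. Draw the $KM_0$ fully active coefficients independently and uniformly from $[-1,1]$. The probability that some $N$-server scheme has root-mean-square error at most $2/q$ on these coefficients is at most*
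$$\Big(\beta\,K^{\Delta-1}q^{-(c-c_0)}\Big)^N,\qquad \beta=2\mathrm ec\,16^c\,(16\mathrm ec/c_0)^{c_0}.\tag{1}$$

*Proof.* We use the following form of Warren's theorem [8], [9, Cor. 2.1]. If $m\ge\nu$, then $m$ polynomials of degree at most $2$ in $\nu$ real variables have at most $(16\mathrm em/\nu)^\nu$ sign patterns in $\{-,0,+\}^m$. We discard all tuples that are not fully active.

*Step 1: Counting supports.* A *box* is a window consisting of $B$ fully active tuples. There are at most $M_0$ boxes, and every $e_n$ is now supported in one.

Label each server by such a box and by an ordered list of $\Delta$ distinct users containing the support of $d_n$. After rescaling, we may assume that the first listed user has coefficient $1$; for an idle server we take $e_n=0$. There are at most $M_0K^\Delta=NcK^{\Delta-1}$ labels. The order of the servers is irrelevant, and the number of multisets of $N$ labels is at most
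$$\binom{NcK^{\Delta-1}+N}{N}\le(2\mathrm ecK^{\Delta-1})^N.$$

*Step 2: Counting quantized products.* Let $\langle x\rangle$ be the number of thresholds $-1+2i/q$, $0\le i<q$, that lie below $x$. For fixed labels, the entries of $\widehat F$ are polynomials of degree at most $2$ in $Nc_0$ variables. The array $\langle\widehat F\rangle$ is determined by the signs of $Ncq$ such polynomials. It therefore takes at most $(16\mathrm ecq/c_0)^{Nc_0}$ values.

*Step 3: Comparison.* We have $|\langle x\rangle-\langle y\rangle|\le1+q|x-y|/2$. So the error bound implies $\|\langle F\rangle-\langle\widehat F\rangle\|_1\le2Nc$. At most $2^{Nc}\binom{3Nc}{Nc}\le16^{Nc}$ integer arrays have $\ell_1$-norm at most $2Nc$. Finally, $\langle F\rangle$ is uniform on $q^{Nc}$ values. Multiplying the three counts and dividing by $q^{Nc}$ gives (1). ∎

*Proof of Theorem 1(a).* Suppose that $KM/N^*$ has limit superior greater than some $c'>c(s)$. Along a subsequence, $N=\lfloor KM_0/c'\rfloor$ servers then suffice for every demand, and $KM_0/N\to c'$.

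If $s>0$, take $q=\lfloor2/\epsilon_K\rfloor$. The base in (1) is $K^{\Delta-1-(c'-c_0)/s+o(1)}$, which tends to zero. This is a contradiction. If $s=0$, let $q\to\infty$ instead.

For the other bound, each server affects at most $\Delta B$ entries of $\widehat F$. Approximating the all-ones matrix with error below $1$ thus requires $N\Delta B\ge KM$. ∎

**Remark 1.** If each server's users are fixed before the demands are known, the count in Step 1 becomes at most $(\Delta M_0)^N$. For fixed $P$ and fixed $c>c_0$, the worst-case error then stays bounded away from zero as $K\to\infty$. Demand-dependent connectivity is therefore essential to the gain in this regime.

*Proof of Theorem 1(d).* We may assume $0<s<B-1$, so that $K\epsilon_K^{B-1}\to0$. Draw the fully active coefficients independently and uniformly from $[1/2,1]$.

A *coincidence* is a box together with two users whose demands on that box are both within $\epsilon_K$ of multiples of one vector. In a coincidence, the two users' $B-1$ ratios to the first coefficient of the box agree to within $O(\epsilon_K)$. For a given box and pair, this has probability $O(\epsilon_K^{B-1})$. We can therefore fix an $F$ with $O(M_0K^2\epsilon_K^{B-1})=o(KM_0)$ coincidences.

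Take any scheme for $F$ with error at most $\epsilon_K$, and label its servers as above. A *link* is a server together with one of its $\Delta$ listed users. It is *isolated* if its box is disjoint from the boxes of all other links of that user.

Two isolated links of one server give a coincidence. By isolation, different servers give different coincidences. Hence all but $o(KM_0)$ servers have at least $\Delta-1$ links that are not isolated.

Every fully active entry of $F$ is covered by a link. Divide one unit of weight per entry equally among the links covering it. A link receives at most $B$, and at most $B-\frac12$ if it is not isolated. Thus
$$KM_0\le N\Big(\Delta B-\frac{\Delta-1}2\Big)+o(KM_0).\qquad∎$$

### B. An Achievable Scheme from Colored Covers

**Definition 2.** A *colored cover* of a set $\Omega$ of cells is a family $(S_j)_{j\in J}$ of finite nonempty subsets, with a color in $\mathbb Z/\Delta\mathbb Z$ for each index $j$. Every cell must lie in at least one, and in only finitely many, of the sets. For $A\subseteq J$, the cells *trapped* by $A$ form the set
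$$\Omega(A)=\{u\in\Omega:\ \text{every } j \text{ with } u\in S_j \text{ belongs to } A\}.$$
The cover is *$s$-feasible* if
$$|\Omega(A)|\le(1+s)|A|\quad\text{for every finite } A \text{ that omits a color.}\tag{2}$$

We write $A_g$ for the set of indices whose color is not $g$. Feasibility is preserved when we intersect all sets with a subset of $\Omega$ and drop the empty ones.

**Theorem 3.** *Fix $s\ge0$ and an $s$-feasible cover of a finite set $\Omega$ by $r$ sets. For all sufficiently large $K$, every $F\in[-1,1]^{K\times\Omega}$ has a scheme in which each encoder is supported in some $S_j$, each server reaches at most $\Delta$ users, and the following holds.*

- *If $s>0$, then $N\le\big(r/\Delta+O(1/\log K)\big)K$ and the error is at most $K^{-1/s}(\log K)^{O(1)}$.*
- *If $s=0$, then $N\le rK/\Delta+O(1)$ and the error is zero.*

*The constants depend only on the cover, $\Delta$ and $s$.*

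A user will listen to one server of each *type* $j\in J$. It opens new servers for the types of one color and reuses existing servers for all other types. Condition (2) asks each reused server to account for at most $1+s$ cells. One comes from its decoding coefficient, and $s$ come from the choice of that server out of a pool.

We need two lemmas, which are proved in the Appendix. For the first, fix a cell $u_j\in S_j$ for each $j$, and put $b_j=|S_j|-1$ and $b(A)=\sum_{j\in A}b_j$. A *weighting* $w$ consists of positive numbers $w_j(u)$, $u\in S_j$, with $\sum_jw_j(u)=1$ for every cell $u$. Define
$$\Psi_A(w)=\Big(\log\frac{w_j(u)}{w_j(u_j)}\Big)_{j\in A,\ u\in S_j\setminus\{u_j\}}\in\mathbb R^{b(A)}.$$

**Lemma 1.** *For a finite $s$-feasible cover, there is a random weighting $w$, with entries bounded away from zero, such that*
$$\Pr[\Psi_A(w)\in\mathcal C]=O\big(\eta^{\,b(A)-s|A|}\big)$$
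*uniformly over all $A$ omitting a color and all axis-parallel cubes $\mathcal C$ of side $\eta\le1$.*

For the second, let $Z=(Z_i)_{i\in I}$ be a random vector with finitely many values. A *null array* has rows indexed by $I$, has $n$ columns, and has independent entries, those in row $i$ being distributed as $Z_i$. To obtain a *planted array*, take a null array, mark an independent uniform position in each row, and overwrite the marked entries by an independent copy of $Z$.

**Lemma 2.** *Let $0<\delta<1$, and let $Z_i$ take at most $h_i$ values. Suppose that*
$$\max_z\Pr[Z_{I'}=z]\ \prod_{i\in I'}h_i\le\delta^{|I|+2}\,n^{|I'|-1}\quad\text{for all } I'\subseteq I \text{ with } |I'|\ge2.\tag{3}$$
*Then the null and planted arrays can be coupled so that the expected number of entries in which they differ is $O(\delta)$. The constant depends only on $|I|$.*

The bound does not grow with $n$. This allows us to restore the distribution of a whole pool after each use, at negligible cost.

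*Proof of Theorem 3.* The proof has two parts.

**Part I (Approximate recovery, $s>0$).** Put
$$\lambda=\log K,\qquad\eta=K^{-1/s}\lambda^a,\qquad\tau=\eta^{-s}=K\lambda^{-as},$$
where the constant $a>0$ is chosen in Step 3. Replace each entry of $F$ of absolute value below $\eta$ by $\eta$. This adds at most $2\eta$ to the error.

It suffices to prove the following.

*Claim. Every set of at least $K/\lambda$ users has a nonempty subset that can be served with error at most $\eta$, using at most $r/\Delta+O(1/\lambda)$ servers per user.*

Indeed, we apply the Claim repeatedly to the users not yet served. When fewer than $K/\lambda$ remain, each of them gets $r$ private servers.

*Step 1: Splitting a demand.* Let $X$ be a uniform user from the given set, and let $w$ be an independent weighting from Lemma 1. Put $v_j(u)=F(X,u)w_j(u)$, so that $\sum_jv_j=F(X,\cdot)$.

Obtain $Y_j\in\mathbb R^{S_j}$ from $v_j/v_j(u_j)$ by keeping all signs and rounding the logarithm of each absolute value down to a multiple of $\eta$. For every cell $u$,
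$$\Big|F(X,u)-\sum_jv_j(u_j)Y_j(u)\Big|\le\eta\sum_j|v_j(u)|\le\eta.\tag{4}$$
Thus, whenever $(x,y_J)$ is a possible value of $(X,Y_J)$, user $x$ can decode from servers with encoders $y_j$, $j\in J$.

All the rounded logarithms are $O(\lambda)$ in absolute value, so $Y_j$ takes $O((\lambda/\eta)^{b_j})$ values. Given $X$, a value of $Y_A$ confines $\Psi_A(w)$ to a cube of side $\eta$.

*Step 2: Flattening the distribution.* The pair $(X,Y_J)$ has $V\le K^{O(1)}$ possible values. Discard those of probability below $1/(2V)$, which loses mass at most $1/2$.

Classify each remaining value $(x,y_J)$ by the dyadic ranges of the probabilities $\Pr[Y_T=y_T]$, for all nonempty $T\subseteq J$. There are $\lambda^{O(1)}$ classes, so one has probability at least $\lambda^{-O(1)}$. For suitable numbers $h_T$, all values in this class satisfy
$$1/h_T\le\Pr[Y_T=y_T]\le2/h_T.$$

From now on, $(X,Y_J)$ is conditioned on this class. There is a number $\kappa=\lambda^{O(1)}\ge1$, whose exponent does not depend on $a$, with three properties.

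- (P1) $Y_T$ takes at most $h_T$ values, each with probability at most $\kappa/h_T$.
- (P2) $h_{\{j\}}\le\kappa\eta^{-b_j}$ for every $j$.
- (P3) $\Pr[X=x,\,Y_A=y]\le\kappa K^{-1}\eta^{b(A)}\tau^{|A|}$ for every $A$ omitting a color, including $A=\emptyset$.

Property (P1) is immediate. For (P2), the probability of the class is at most $2/h_{\{j\}}$ times the number of values of $Y_j$. Property (P3) follows from Lemma 1, because each user originally had probability at most $\lambda/K$.

*Step 3: Grouping strongly dependent types.* For each color $g$, choose a partition $\mathcal B_g$ of $A_g$ that minimizes $\prod_{T\in\mathcal B_g}(h_T/\tau)$.

Let $T_1,\dots,T_l$ be some of its blocks, with union $A$. Merging them cannot decrease the product, and neither can splitting them into singletons. Together with (P2), this gives
$$\prod_{i=1}^lh_{T_i}\le\tau^{l-1}h_A,\qquad\prod_{i=1}^lh_{T_i}\le\kappa^r\tau^{l-|A|}\eta^{-b(A)}.\tag{5}$$

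Consider the random vector $Z^g$ indexed by $\{0\}\cup\mathcal B_g$, with components $X$ and $Y_T$, $T\in\mathcal B_g$. Put $h_0=K$. For every set $I'$ of at least two indices,
$$\max_z\Pr[Z^g_{I'}=z]\prod_{i\in I'}h_i\le\kappa^{r+1}\tau^{|I'|-1}.$$
If $0\notin I'$, this follows from (P1) and the first inequality in (5). If $0\in I'$, it follows from (P3) and the second.

Set $n=\lfloor K/(\kappa\lambda^2)\rfloor$, and choose $a$ so large that $\kappa^{r+1}\tau/n\le\lambda^{-(r+3)}$. Lemma 2 then applies with $\delta=1/\lambda$, both to $Z^g$ and to $Z^g$ with $X$ removed.

*Step 4: Serving the users.* We maintain one array with $n$ columns, called a *pool*, for each color $g$. Its rows are indexed by $\{0\}\cup\mathcal B_g$. An entry in row $0$ is a waiting user. An entry $y_T$ in row $T$ represents $|T|$ servers, with encoders $y_j$, $j\in T$.

Whenever a coupling changes an entry in a row $T$, we retire its servers and open new ones with the new encoders. A change in row $0$ only replaces the waiting user.

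Initially the pools are independent null arrays for the vectors $Z^g$. We run $m=\lceil n\lambda\rceil$ rounds. In each round, all pools perform the following operations in parallel, with independent randomness.

1. Use Lemma 2 to turn pool $g$ into a planted array for $Z^g$. Draw the marked positions from their conditional distribution given that array.
2. Remove the marked entries, and call them $(X^g,Y^g_{A_g})$. Extend them to $(X^g,Y^g_J)$ using the conditional distribution of the remaining components of $(X,Y_J)$. Open servers for these new components, which are the types of color $g$. Serve user $X^g$ with the resulting $r$ servers, as in (4).
3. Retire those of the $r$ servers whose types have color $g+1$. The others represent $Y^g_{A_{g+1}}$, and they fill the vacant server positions of pool $g+1$. Fill each vacant position in a row $0$ with a fresh independent copy of $X$.
4. Use Lemma 2 on the server rows to turn each pool back into a null array.

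We check that the pools are independent null arrays at the start of every round. Suppose this holds for the current round. After operation 1, the marked positions, the marked vector and the unmarked entries of a pool are mutually independent, and different pools are independent. The vectors $(X^g,Y^g_J)$ are therefore independent copies of $(X,Y_J)$, and they are independent of all positions and unmarked entries.

Consequently the pools are still independent after operation 3. In pool $g$, row $0$ is an i.i.d. row independent of the server rows, and the server rows form a planted array for $(Y_T)_{T\in\mathcal B_g}$. So operation 4 is valid and restores the initial distribution.

Next consider a server whose type has color $g$. It serves at most one user at each of the stages $g,g+1,\dots,g+\Delta-1$, and is then retired. A server opened initially or by a coupling enters this sequence partway through. Hence no server reaches more than $\Delta$ users. A user served more than once keeps only one of its decodings.

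*Step 5: Counting.* The couplings change $O(m/\lambda)$ entries in expectation. Operation 2 opens exactly $r$ servers per round, summed over the pools. The expected number of servers is therefore at most
$$\Delta rn+rm+O(m/\lambda)=rm\,(1+O(1/\lambda)).$$

Operation 3 draws $\Delta m$ independent users in total. By (P3), the expected number of repetitions among them is at most $(\Delta m)^2\kappa/K=O(m/\lambda)$. Each draw is served, or is overwritten by a coupling, or is among the $\Delta n$ users waiting at the end. So the expected number of distinct users served is at least $\Delta m(1-O(1/\lambda))$.

In some outcome, then, the number of servers is at most $r/\Delta+O(1/\lambda)$ times the number of distinct users served. The former number is positive, so the latter is too. This proves the Claim.

**Part II (Exact recovery, $s=0$).** Suppose first that $F$ has no zero entries. For $f\in\mathbb R^\Omega$, let
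$$\mathcal V(f)=\Big\{(v_j)_{j\in J}:\ v_j\in\mathbb R^{S_j},\ \sum_jv_j=f\Big\}.$$
This is an affine space, so a product of nonzero polynomials on it is nonzero.

*Step 1: Extending generic encoders.* Fix $A=A_g$, a vector $f$ without zero entries, and a nonzero polynomial $G$ on $\mathcal V(f)$. We show that there is a nonzero polynomial $G'$ on $\prod_{j\in A}\mathbb R^{S_j}$ with the following property.

$(\ast)$ *If $G'(e)\ne0$, then some $v\in\mathcal V(f)$ satisfies $G(v)\neq0$ and $v_j=d_je_j$, with scalars $d_j\ne0$, for all $j\in A$.*

Any subset of $\Omega(A)$ is trapped by the indices of the sets that meet it, and these indices lie in $A$. By (2) and Hall's theorem, there is an injection $\mu:\Omega(A)\to A$ with $u\in S_{\mu(u)}$. Define
$$\omega(e)=\det\big(e_{\mu(u')}(u)\big)_{u,u'\in\Omega(A)},$$
where an empty determinant equals $1$.

The polynomial $\omega(v_A)$ is nonzero on $\mathcal V(f)$: assigning each $f(u)$, $u\in\Omega(A)$, entirely to $v_{\mu(u)}$ gives it the value $\prod_{u\in\Omega(A)}f(u)$. Similarly, each coordinate $v_j(u_j)$ is a nonzero polynomial on $\mathcal V(f)$. Replace $G$ by $G\cdot\omega(v_A)\prod_{j\in A}v_j(u_j)$.

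For $e$ with $\omega(e)\ne0$, consider the linear system
$$\sum_{j\in A}d_je_j+\sum_{j\notin A}v_j=f.$$
Solve the equations on $\Omega(A)$ for the scalars $d_{\mu(u)}$. Solve the equation at each other cell $u$ for one designated entry $v_j(u)$ with $j\notin A$. Call the remaining unknowns $z$. Setting $v_j=d_je_j$ on $A$ gives a point $v(e,z)\in\mathcal V(f)$. Its entries are rational functions whose denominators are powers of $\omega(e)$.

Any $v^\circ$ with $G(v^\circ)\ne0$ equals $v(v^\circ_A,z^\circ)$ for some $z^\circ$, as we see by taking all $d_j=1$. Hence $G(v(e,z^\circ))$ is a nonzero polynomial in $e$ divided by a power of $\omega(e)$. Let $G'$ be that polynomial times $\omega$. Then $(\ast)$ holds.

*Step 2: Chaining the users.* Put $\mathcal V_k=\mathcal V(F(k,\cdot))$. Call every point of $\mathcal V_1$ *reachable*. Call $v\in\mathcal V_k$ reachable if there is a reachable $v'\in\mathcal V_{k-1}$ such that $v_j$ is a multiple of $v'_j$ for all $j\in A_k$, where $k$ is read modulo $\Delta$.

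We prove by induction that there is a nonzero polynomial $G_k$ on $\mathcal V_k$ such that every $v$ with $G_k(v)\ne0$ is reachable. Take $G_1=1$. For $k\ge2$, put $A=A_k$. Step 1 applied to $F(k-1,\cdot)$ and $G_{k-1}$ gives a polynomial $G'$. Applied to $F(k,\cdot)$ and the constant $1$, it gives a polynomial $G''$.

Choose $e$ with $G'(e)G''(e)\ne0$. Some point of $\mathcal V_k$ then has components $d_je_j$ on $A$, with all $d_j\ne0$. For these fixed scalars, define
$$G_k(v)=G'\big((v_j/d_j)_{j\in A}\big).$$
This polynomial is nonzero at that point. By $(\ast)$, every $v$ with $G_k(v)\neq0$ is reachable, which completes the induction.

*Step 3: Counting.* A reachable point of $\mathcal V_K$ gives a chain $v^1,\dots,v^K$ with $v^k\in\mathcal V_k$. For each $j$, the users split into at most $K/\Delta+2$ runs of at most $\Delta$ consecutive users, such that all $v^k_j$ in a run are multiples of its first vector. One server per run and type realizes $F$ exactly.

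For general $F$, group the users by the zero patterns of their rows. In each group, replace the zero columns by ones, apply the construction, and delete those columns from the encoders. This uses at most $rK/\Delta+2r\,2^{|\Omega|}$ servers. ∎

### C. Design of the Covers

We construct covers in one or two dimensions and lift them to dimension $\Gamma$. Let $S=\{0,\dots,\Lambda-1\}^\Gamma$. The *density* of a family of translates $a_j+S'$ in $\mathbb Z^d$ is $\lim_{R\to\infty}|\{j:a_j\in[-R,R]^d\}|/(2R)^d$.

**Lemma 3.** *Let $\varphi:\mathbb Z^\Gamma\to\mathbb Z^d$ be a surjective homomorphism that maps $S$ bijectively onto $S'$. If $\mathbb Z^d$ has an $s$-feasible cover by translates of $S'$ with density $\Delta/c$, then $C(s)\ge c$.*

*Proof.* Let the cover be $(a_j+S')_j$. For each pair $(j,p)$ with $\varphi(p)=a_j$, take the cube $p+S$ with the color of $j$, and call it a *lift* of $j$. A cell $u$ lies in exactly one lift of $j$ if $\varphi(u)\in a_j+S'$, and in none otherwise. So the lifts form a colored cover of $\mathbb Z^\Gamma$.

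Let $A$ be a finite set of lifts omitting a color, with $m_j$ lifts of $j$. A lift contains at most one cell above any given $u'\in\mathbb Z^d$. The number of cells trapped by $A$ is therefore at most
$$\sum_{u'}\ \min_{j:\,u'\in a_j+S'}m_j=\sum_{i\ge1}\big|\Omega(\{j:m_j\ge i\})\big|\le(1+s)\sum_jm_j.$$
Hence the lifted cover is $s$-feasible.

Fix $Q$. The number of lifts meeting $x+[Q]^\Gamma$ is
$$\sum_{y\in[Q]^\Gamma-S}|\{j:a_j=\varphi(x)+\varphi(y)\}|.$$
As $\varphi(x)$ ranges over large cubes, the average of this integer tends to $(\Delta/c)(Q+\Lambda-1)^\Gamma$. Restricting to a suitable translate, we obtain an $s$-feasible cover of $[Q]^\Gamma$ by at most that many sets, each contained in a translate of $S$.

The set $\mathcal U$ is a union of $\binom L\Gamma$ copies of $[P]^\Gamma$. Cover each copy by $\lceil P/Q\rceil^\Gamma$ cubes of side $Q$, and assign every admissible tuple to one cube containing it. In each cube, put zero demands in the unassigned positions, apply Theorem 3, and delete those positions from the encoders. The error is as in Theorem 3, and
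$$N\le\binom L\Gamma\Big\lceil\frac PQ\Big\rceil^\Gamma\Big(\frac{(Q+\Lambda-1)^\Gamma}c+o(1)\Big)K,$$
where neither the error bound nor the $o(1)$ term depends on $P$. Thus $C(s)\ge c\,(Q/(Q+\Lambda-1))^\Gamma$. Now let $Q\to\infty$. ∎

*Proof of Theorem 1(b) and (c).* Put $t=1+s$, so that $c(s)=B+(\Delta-1)t$.

We use one observation twice. Suppose that the intervals $[y_j,y_j+H)$, $j\in\mathbb Z$, cover $\mathbb Z$, where the $y_j$ are non-decreasing integers. The intervals containing a given cell have consecutive indices. So every cell trapped by $A$ is trapped by one maximal run of consecutive indices in $A$. A run $i+1,\dots,i+m$ traps at most
$$(y_{i+m+1}-y_i-H)_+\tag{6}$$
cells, because those cells lie between intervals $i$ and $i+m+1$.

**Part I (Intervals).** Take $\varphi(p)=\sum_{i=1}^\Gamma\Lambda^{i-1}p_i$, so that $S'=\{0,\dots,B-1\}$. For $0<c\le\Delta B$, let $a_j=\lfloor jc/\Delta\rfloor$, and give index $j$ the color $j\bmod\Delta$. This cover has density $\Delta/c$. By (6), it is $s$-feasible provided that
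$$\lceil(m+1)c/\Delta\rceil\le B+mt\qquad(1\le m\le\Delta-1).\tag{7}$$

For (c), take $c=c(s)-1$. The inequality $(m+1)c/\Delta\le B-1+mt$ holds at $m=0$, since $t\le B-1$. It is an equality at $m=\Delta-1$. By linearity it holds in between, which gives (7).

Next take $c=c(s)$, and suppose that $c$ is an integer with $\lfloor c/\Delta\rfloor\ge t$. With $i=\Delta-1-m$,
$$\lceil(m+1)c/\Delta\rceil=c-\lfloor ic/\Delta\rfloor\le c-it=B+mt,$$
so (7) holds again.

Now $c/\Delta-t=(B-t)/\Delta$. The supposition therefore holds when $t\le B$ is an integer. It also holds when $c$ is an integer and $B-t\ge\Delta-1$. With Lemma 3, this proves (ii), and it proves (i) for integers $s\le B-1$. The rest of (i) follows by monotonicity.

**Part II (Staggered bricks).** For (iii), take
$$\varphi(p)=\Big(p_1,\ \sum_{i=2}^\Gamma\Lambda^{i-2}p_i\Big).$$
Then $S'$ is a brick of width $\Lambda$ and height $H=B/\Lambda$. Put
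$$\alpha=t/\Lambda,\qquad\sigma=(H-\alpha)/\Delta,\qquad\gamma=\alpha+\sigma.$$
The range of $s$ in (iii) says exactly that $\alpha\ge3$ and $\sigma\ge5$.

*Step 1: Placing the bricks.* Row $j\in\mathbb Z$ has color $j\bmod\Delta$. Its offset $o_j$ is $0$ for even $j$ and $\lfloor\Lambda/2\rfloor$ for odd $j$. For $i\in\mathbb Z$, its $i$-th brick has lower left corner
$$\big(i\Lambda+o_j,\ \lfloor(i+1)j\gamma\rfloor-\lfloor ij\gamma\rfloor\big).$$

Write $y_j(x)=j\gamma+\zeta_j(x)$ for the bottom of row $j$ on the vertical line at $x$. Then $|\zeta_j(x)|<1$. Up to an additive constant, the running sum of $\zeta_j$ equals $\Lambda(\lfloor ij\gamma\rfloor-ij\gamma)\in(-\Lambda,0]$ at the brick boundaries and is linear between them. Hence
$$\Big|\sum_{x\in\mathcal I}\zeta_j(x)\Big|<\Lambda\quad\text{for every finite interval }\mathcal I.\tag{8}$$

We have $\gamma\ge2$ and $H-\gamma=(\Delta-1)\sigma\ge2$, so $0\le y_{j+1}(x)-y_j(x)\le H$. The bricks therefore cover $\mathbb Z^2$. Their density is $1/(\Lambda\gamma)=\Delta/c(s)$.

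*Step 2: The excess on one line.* Let $A$ be a finite set of bricks omitting a color. The bricks containing a cell lie in consecutive rows. So it suffices to verify (2) when $A$ lies in rows $j_0+1,\dots,j_0+\Delta-1$.

Let $m(x)$ be the number of bricks of $A$ meeting line $x$. Define the *excess* of that line as its number of trapped cells minus $\alpha m(x)$. Since $\alpha\sum_xm(x)=t|A|$, we must show that the total excess is at most zero.

By (6), a run of rows $i+1,\dots,i+m$ traps at most
$$\big(m\alpha-(\Delta-1-m)\sigma+\zeta_{i+m+1}(x)-\zeta_i(x)\big)_+$$
cells on line $x$. There are three kinds of lines.

- A line with $m(x)=0$ has excess zero.
- A *partial* line, with $0<m(x)<\Delta-1$, has excess at most $-3$, because each of its runs contributes at most $\max(-\alpha,2-\sigma)\le-3$.
- A *full* line, with $m(x)=\Delta-1$, has excess at most $\zeta_{j_0+\Delta}(x)-\zeta_{j_0}(x)$, because $(\Delta-1)\alpha>2$.

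*Step 3: Summing.* By (8), each maximal interval of full lines has total excess below $2\Lambda$.

Immediately to the right of such an interval, a brick outside $A$ begins in one of the $\Delta-1$ rows. So the next $\Lambda$ lines are not full. Since $\Delta\ge3$, one of the $\Delta-1$ rows has the opposite parity. Its brick on the last full line belongs to $A$ and continues for at least $\lfloor\Lambda/2\rfloor$ more lines. These $\lfloor\Lambda/2\rfloor$ lines are therefore partial.

The same holds on the left. The groups of partial lines obtained in this way are disjoint, because distinct maximal intervals are separated by at least $\Lambda$ lines. The two groups next to an interval contribute at most $-6\lfloor\Lambda/2\rfloor\le-2\Lambda$. The total excess is thus at most zero, and Lemma 3 gives (iii). ∎

## V. Numerical Evaluation

The table gives the limiting number of coefficients delivered per server. The last four columns are exact values from Theorem 1.

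| $(\Delta,\Lambda,\Gamma)$ | Tiling [1] | Zero error | Error $K^{-1+o(1)}$ | Error $K^{-1/2+o(1)}$ | Error $K^{-1/(B-1)+o(1)}$ |
|---|---|---|---|---|---|
| $(2,2,2)$ | 4 | 5 | 6 | 7 | 8 |
| $(4,2,3)$ | 8 | 11 | 14 | 17 | 32 |
| $(6,3,2)$ | 9 | 14 | 19 | 24 | 54 |

For long windows, case (iii) covers most of the range. With $(\Delta,\Lambda,\Gamma)=(4,100,2)$, it gives $C(s)=10003+3s$ for every real $s\in[299,7999]$. The capacity reaches its maximum of $40000$ at $s=9999$.

## VI. Discussion and Conclusions

In the single-shot model with freely positioned windows and $K,P\to\infty$, the optimal lossless system rate is asymptotic to $(\Delta+\Lambda^\Gamma-1)/M$. Tiling is therefore strictly suboptimal, though by a factor of less than two. Allowing a vanishing error has a larger effect, and raises the rate to $\Delta\Lambda^\Gamma/M$. Between these extremes, each unit step between integer values of $s$ is worth exactly $\Delta-1$ coefficients per server.

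Some questions remain open. For $s\le B-2$ outside the cases of Theorem 1(b), our bounds leave a gap of at most one. We have not determined $C(s)$ on $(B-2,B-1)$, where Theorem 1(d) shows that the linear formula fails for $s>B-\frac32$. Achievability is asymptotic, and its logarithmic factors have not been optimized for moderate $K$. Our converses apply also when windows are restricted to a fixed grid, but our constructions in general do not. The multi-shot tradeoff is not treated here.

## Appendix

### A. Proof of Lemma 1

Choose positive algebraically independent numbers indexed by the pairs $(j,u)$ with $u\in S_j$. Normalize them at each cell to obtain a weighting $w^\circ$.

Fix $A$ omitting a color, and consider the matrix $R_A=(w^\circ_j(u))_{u\in\Omega(A),\,j\in A}$. Normalization only rescales its rows. Its rank is therefore the size of a largest matching in the incidence graph between $\Omega(A)$ and $A$.

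For $U\subseteq\Omega(A)$, let $\mathcal N(U)\subseteq A$ consist of the indices whose sets meet $U$. Then $U\subseteq\Omega(\mathcal N(U))$. The deficiency form of Hall's theorem and (2) give
$$|\Omega(A)|-\operatorname{rank}R_A=\max_{U\subseteq\Omega(A)}\big(|U|-|\mathcal N(U)|\big)\le s|A|.\tag{9}$$

In the coordinates $\log w_j(u)$, the tangent space to the weightings at $w^\circ$ is defined by the equations $\sum_jw_j^\circ(u)\xi_j(u)=0$, one for each cell. Project it onto the coordinates with $j\in A$. Only the equations for trapped cells survive, so the projection is the kernel of the surjective map
$$\Theta:\prod_{j\in A}\mathbb R^{S_j}\to\mathbb R^{\Omega(A)},\qquad(\Theta\xi)(u)=\sum_{j\in A}w_j^\circ(u)\xi_j(u).$$

Let $\Sigma$ be the subspace in which each $\xi_j$ is constant. The derivative of $\Psi_A$ is this projection followed by the quotient by $\Sigma$. Its image has codimension
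$$\operatorname{codim}(\ker\Theta+\Sigma)=|\Omega(A)|-\dim\Theta(\Sigma)=|\Omega(A)|-\operatorname{rank}R_A.$$
By (9), the derivative has rank $\rho_A\ge b(A)-s|A|$.

By the inverse function theorem, some $\rho_A$ components of $\Psi_A$ extend to a smooth coordinate system on the weightings near $w^\circ$. Let $w$ be uniform on a ball about $w^\circ$ in the space of weightings, small enough for each of the finitely many sets $A$. In each of these coordinate systems, $w$ has bounded support and bounded density. Thus $\Pr[\Psi_A(w)\in\mathcal C]=O(\eta^{\rho_A})$, as required. If there is only one weighting, every $\rho_A$ is zero and the bound is trivial. ∎

### B. Proof of Lemma 2

Let $\pi_{I'}$ be the distribution of $Z_{I'}$, and put $\varrho_{I'}=\pi_{I'}/\prod_{i\in I'}\pi_i$. A *transversal* selects one position in each row. The density $\Phi$ of the planted array with respect to the null array is the average of $\varrho_I$ over all transversals. All expectations below refer to the null array.

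*Step 1: Sequential coupling.* Order the entries, and let $\Phi_l$ be the conditional expectation of $\Phi$ given the first $l$ of them. Generate the planted array entry by entry, coupling each entry maximally with a draw from its null distribution. Each such draw has its null distribution conditionally on the past, so the draws form a null array. The probability of disagreement at entry $l$ is $\frac12\mathbb E|\Phi_l-\Phi_{l-1}|$.

Let $\Xi$ be the average of $\varrho_I$ over the transversals through entry $l$. Since $\Phi-\Xi/n$ does not involve that entry,
$$\tfrac12\,\mathbb E|\Phi_l-\Phi_{l-1}|\le\tfrac1n\,\mathbb E|\Xi-1|.$$
There are $n|I|$ entries, so it remains to show that $\mathbb E|\Xi-1|=O(\delta)$.

*Step 2: Truncation.* Let $z^*$ be the value of entry $l$, and note that $\mathbb E[\Xi\mid z^*]=1$. Call a vector $z$ *good* if $\pi_i(z_i)\ge\delta/h_i$ for all $i$. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ collects the transversals with good values. Then
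$$\mathbb E\,\Xi''=\Pr[Z\text{ is not good}]\le|I|\delta.$$
For good $z$ and $|I'|\ge2$, hypothesis (3) gives $\varrho_{I'}(z_{I'})\le\delta^2n^{|I'|-1}$.

*Step 3: Second moment.* Expand $\mathbb E\operatorname{Var}(\Xi'\mid z^*)$ over pairs of transversals through entry $l$. Pairs that share only this entry are conditionally independent and contribute zero.

The pairs that agree in exactly the rows $I'$, with $|I'|\ge2$, form a fraction at most $n^{-(|I'|-1)}$ of all pairs. If $z$ and $\tilde z$ are the values of such a pair, its expected conditional covariance is at most
$$\mathbb E\big[\mathbf 1_{z\text{ good}}\,\varrho_I(z)\varrho_I(\tilde z)\big]=\mathbb E\big[\mathbf 1_{z\text{ good}}\,\varrho_I(z)\varrho_{I'}(z_{I'})\big]\le\delta^2n^{|I'|-1}.$$
Summing over $I'$ gives $\mathbb E\operatorname{Var}(\Xi'\mid z^*)\le2^{|I|}\delta^2$. Therefore
$$\mathbb E|\Xi-1|\le\sqrt{\mathbb E\operatorname{Var}(\Xi'\mid z^*)}+2\,\mathbb E\,\Xi''\le\big(2^{|I|/2}+2|I|\big)\delta.\qquad∎$$

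## References

[1] A. Khalesi, A. Tanha, D. Malak, and P. Elia, "Multi-user non-linearly separable distributed computing," arXiv:2601.16171, 2026.

[2] K. Wan, H. Sun, M. Ji, and G. Caire, "Distributed linearly separable computation," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[3] A. Khalesi and P. Elia, "Multi-user linearly-separable distributed computing," *IEEE Trans. Inf. Theory*, vol. 69, no. 10, 2023.

[4] A. Khalesi and P. Elia, "Tessellated distributed computing," *IEEE Trans. Inf. Theory*, vol. 71, no. 6, 2025.

[5] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of multi-user distributed computing of linearly separable functions," arXiv:2601.10603, 2026.

[6] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[7] B. C. Jung, D. Park, and W.-Y. Shin, "Opportunistic interference mitigation achieves optimal degrees-of-freedom in wireless multi-cell uplink networks," *IEEE Trans. Commun.*, vol. 60, no. 7, 2012.

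[8] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[9] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[10] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," arXiv:1408.4522, 2014.

[11] P. Noorzad, M. Effros, and M. Langberg, "The multivariate covering lemma and its converse," arXiv:1508.03349, 2015.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[13] V. Guruswami, P. K. Kothari, and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random," in *Proc. ACM Symp. Theory Comput. (STOC)*, 2022.

[14] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 2, no. 1, 2016.
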